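# On the Renormalized Convergence of von Neumann's Alternating Projection Algorithm for Semialgebraic Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the distance between two closed convex sets is not attained, the alternating projection sequences tend to infinity. We prove that, for semialgebraic convex sets in a Euclidean space, they nevertheless converge once a drift independent of the starting point is subtracted. The drift is a finite combination of rational powers of $n$, $\log n$, $\log\log n,\dots$. The same holds for cyclic and averaged projections onto finitely many such sets. For an arbitrary semialgebraic nonexpansive self-map of a Euclidean space, the expansion holds with a bounded remainder. Examples show that logarithms of every depth occur as the dimension grows. They also show that convergence can fail for convex sets that are not semialgebraic, and for semialgebraic maps that are merely firmly nonexpansive.

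**Mathematics Subject Classifications (2020):** Primary 47H09, 47J26; secondary 14P10, 47H05, 47H20, 90C22, 90C25.

**Key words:** Alternating projections, cyclic projections, unattained distance, weak infeasibility, semialgebraic set, nonexpansive mapping, monotone operator, Fejér monotonicity, cosmic convergence, iterated logarithm.

## 1. Introduction and Notation

Let $X$ be a Euclidean space of dimension $d$, and let $A$, $B$ be nonempty closed convex subsets with projections $P_A$, $P_B$. From a starting point $b_0$, von Neumann's algorithm [20] generates the *von Neumann sequences*

$$a_n:=P_Ab_{n-1},\qquad b_n:=P_Ba_n\qquad(n\ge1).$$

Following Bauschke and Borwein [1], put

$$v:=P_{\overline{B-A}}(0),\qquad E:=\{a\in A:\operatorname{dist}(a,B)=\operatorname{dist}(A,B)\}.$$

The set $E$ takes the place of $A\cap B$ when the sets do not meet. It governs the following dichotomy.

FACTS 1.1 (see [1, Facts 1.1 and 1.2]).

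(i) $E=\operatorname{Fix}(P_AP_B)$ and $b_n-a_n\to v$.

(ii) If $E\ne\emptyset$, then $(a_n)$ converges to a point of $E$.

(iii) If $E=\emptyset$, then $\|a_n\|\to\infty$.

The regularity theory of [1] concerns alternative (ii). But alternative (iii) is not exotic. It occurs for the region above a hyperbola and an asymptote, and for every weakly infeasible semidefinite feasibility problem. Does the algorithm still find anything in this case?

We show that it does whenever $A$ and $B$ are *semialgebraic*, that is, described by finite Boolean combinations of polynomial inequalities. Write $\log_0t:=t$ and $\log_{k+1}t:=\log(\log_kt)$. Our main result, Theorem 4.5, is the expansion

$$a_n=\sum_{k=0}^{2d}\ \sum_{l=1}^{m_k}(\log_kn)^{\alpha_{kl}}\,u_{kl}+e+o(1).\tag{1}$$

The rational exponents $\alpha_{kl}\in\,]0,1]$ and the vectors $u_{kl}$ depend only on $A$ and $B$. Only the vector $e$ depends on the starting point. The sum vanishes exactly when $E\neq\emptyset$, so both alternatives become cases of one convergence theorem. The closure of the set of all limits $e$ is nonempty and convex, and it equals $E$ if $E\neq\emptyset$. No constraint qualification or smoothness is assumed.

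Let us describe the closest earlier work. For a nonexpansive map $T$, Pazy [16] proved that $T^nx/n$ converges. For $T=P_AP_B$ the limit is zero. Bauschke, Douglas and Moursi [4] conjectured that, in the absence of fixed points, $T^nx/\|T^nx\|$ converges (*cosmic convergence*), and verified this in special cases. Ryu [17] disproved the general conjecture. Convergence of the differences $T^nx-T^ny$ was studied, and questions about it were raised, in [3]. For semialgebraic data, we obtain cosmic convergence for every nonexpansive map without fixed points, and convergence of differences for products of projections. The rates of Borwein, Li and Yao [8] concern sets given by convex polynomial inequalities, for which the distance is always attained. Grandjean [11] studied limiting directions of unbounded gradient curves of smooth semialgebraic functions.

Expansions resembling (1) are known in other settings. Kohlberg [13] showed that $T^nx=nu+O(1)$ if $T$ is nonexpansive and piecewise affine. Bewley and Kohlberg [6] expanded the iterates of the Shapley operator of a finite stochastic game in fractional powers of $n$, with error $O(\log n)$. Soudry *et al.* [18] found iterated logarithms, with a bounded remainder, for gradient descent on the exponential loss with separable data.

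The plan is as follows. Section 2 removes the powers of $n$, a step in the spirit of [6], and attaches to the remainder a new monotone operator with an additional symmetry. Section 3 shows that the remainder follows the flow of this operator in the time $\log n$. In Section 4, the symmetry allows an induction on the dimension, which gives the main results. Section 5 contains three limiting examples, and Section 6 treats finitely many sets.

We now fix the terminology. A *power sum* is a finite sum $c(t)=\sum_lt^{\alpha_l}u_l$ with $u_l\in X$ and rational $\alpha_l\in\,]0,1]$. A *drift of depth at most $K$* is a function

$$\Phi(t)=\sum_{k=0}^K\varphi_k(\log_kt)\qquad(t\text{ large}),$$

where the $\varphi_k$ are power sums. The functions $(\log_kt)^\alpha$, $\alpha>0$, are unbounded and have distinct orders of growth. Hence a bounded drift is zero, and the sum in (1) is unique.

FACTS 1.2 (see [7, 19]).

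(i) Sets and maps defined by first-order formulas from semialgebraic ones are semialgebraic. This covers projections, resolvents, suprema and pointwise limits.

(ii) A semialgebraic curve $g(t)$, defined for large $t$, is eventually zero or satisfies $g(t)=t^\alpha(u+o(1))$ with $\alpha\in\mathbb Q$ and $u\ne0$.

(iii) The graph of a real semialgebraic function lies in the zero set of a nonzero polynomial.

(iv) If $g(t,p)$ is a real semialgebraic function on $]0,\infty[\,\times X$, then $g(\cdot,p)$ is piecewise $C^1$ and monotone, with a number of pieces bounded independently of $p$.

We identify a set-valued operator with its graph $M\subseteq X\times X$. A *trajectory* of $M$ is a Lipschitz curve $x$ on some interval $[t_0,\infty[$ such that $(x(t),-x'(t))\in M$ for almost every $t$.

FACTS 1.3 (see [2, 9]).

(i) $M$ is maximal monotone if and only if $M=\{(j(p),p-j(p)):p\in X\}$ for a firmly nonexpansive map $j:X\to X$, its *resolvent*. In this case $M$ is closed, and $J(t,p):=(\mathrm{Id}+tM)^{-1}p$ is continuous in $t>0$ and firmly nonexpansive in $p$.

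(ii) If $M$ is maximal monotone and $(y,\eta)\in M$, then exactly one trajectory starts from $y$ at any given time. Its speed is at most $\|\eta\|$.

(iii) If $T:X\to X$ is nonexpansive, then $\mathrm{Id}-T$ is maximal monotone.

(iv) A finite composition of firmly nonexpansive maps is *averaged*, that is, of the form $\kappa\,\mathrm{Id}+(1-\kappa)S$ with $S$ nonexpansive and $0<\kappa<1$.

Finally, as in Brezis and Browder [10], a monotone operator $M$ is *angle bounded* if there is $\gamma>0$ such that

$$\langle\eta_1-\eta_0,\,y_2-y_1\rangle\le\gamma\,\langle\eta_2-\eta_0,\,y_2-y_0\rangle\tag{2}$$

for all $(y_0,\eta_0),(y_1,\eta_1),(y_2,\eta_2)\in M$.

## 2. On the Algebraic Part of the Drift

Throughout this section, $M$ is a semialgebraic maximal monotone operator. Fix $\theta\in\{0,\frac12\}$ and put $Dc:=c'+\theta c''$. The value $\theta=0$ will be used for trajectories. The value $\theta=\frac12$ will be used for iterations, because then every power sum satisfies

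$$c(n+1)-c(n)=Dc(n)+O(n^{-2}).\tag{3}$$

We view $M$ from a frame moving along a power sum $c$:

$$M^c_t:=\{(x-c(t),\ t(\xi+Dc(t))):(x,\xi)\in M\}.$$

This operator is maximal monotone, and its resolvent is

$$R^c(t,p)=J\big(t,\,c(t)-tDc(t)+p\big)-c(t).$$

THEOREM 2.1. *There is a power sum $c$ such that $R^c(t,0)$ is bounded as $t\to\infty$.*

*Proof.* We build $c$ term by term, starting from $c_0:=0$. If $(x,\xi)\in M$, then $x=J(t,x+t\xi)$. Hence $R^{c_0}(t,0)=J(t,0)=O(t)$.

Suppose $R^{c_k}(t,0)$ is $O(t)$ and unbounded. By Facts 1.2(ii), it has exact order $t^{\alpha_k}$ for some rational $\alpha_k\in\,]0,1]$, and the limit

$$j_k(p):=\lim_{t\to\infty}t^{-\alpha_k}R^{c_k}(t,t^{\alpha_k}p)$$

exists for every $p$. The map $j_k$ is nonexpansive and $j_k(0)\ne0$. The contraction principle gives $u_k$ with

$$u_k=j_k((1-\alpha_k)u_k).\tag{4}$$

Put $c_{k+1}:=c_k+t^{\alpha_k}u_k$. Then

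$$R^{c_{k+1}}(t,0)=R^{c_k}\big(t,\,t^{\alpha_k}((1-\alpha_k)u_k+o(1))\big)-t^{\alpha_k}u_k=o(t^{\alpha_k}).$$

Thus the exponents decrease strictly. We must show that the process stops. Assume that it does not. We adapt the stabilization argument of the Newton polygon method (compare [12]).

Fix orthonormal coordinates and an index $i\le d$. Choose a nonzero polynomial $\Pi$ with $\Pi(t,p,J_i(t,p))\equiv0$. In $X\times\mathbb R$, put

$$Z_k(t):=(c_k-tDc_k,\ c_{k,i}),\qquad\zeta_k:=((1-\alpha_k)u_k,\ u_{k,i}).$$

Then $Z_{k+1}=Z_k+t^{\alpha_k}(\zeta_k+o(1))$.

The expression $\Pi(t,Z_k(t)+\zeta)$ is a nonzero polynomial in $\zeta$ whose coefficients are finite combinations of rational powers of $t$. Let $\nu_{k,m}$ be the largest exponent of $t$ in its homogeneous part of degree $m$, or $-\infty$ if that part vanishes. Put

$$\nu_k:=\max_m(\nu_{k,m}+m\alpha_k),\qquad Q_k(\zeta):=\lim_{t\to\infty}t^{-\nu_k}\,\Pi(t,Z_k(t)+t^{\alpha_k}\zeta),$$

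where the limit is taken coefficientwise. The polynomial $Q_k$ has a nonzero part of degree $m$ exactly when $m$ attains the maximum. Passing to the limit in the equation satisfied by $J_i$ gives

$$Q_k(p,j_{k,i}(p))=0\qquad(p\in X).\tag{5}$$

By (4), $Q_k$ vanishes at $\zeta_k$. Let $\mu_k\ge1$ be its order of vanishing there.

*Claim 1:* $\deg Q_{k+1}\le\mu_k\le\deg Q_k$.

The second inequality is clear. For the first, note that

$$t^{-\nu_k}\Pi(t,Z_{k+1}(t)+t^{\alpha_k}\zeta)\to Q_k(\zeta_k+\zeta).$$

Hence $\nu_{k+1,m}+m\alpha_k\le\nu_k$, with equality for $m=\mu_k$. Since $\alpha_{k+1}<\alpha_k$, it follows that

$$\nu_{k+1,m}+m\alpha_{k+1}<\nu_{k+1,\mu_k}+\mu_k\alpha_{k+1}\qquad(m>\mu_k).$$

This proves Claim 1.

*Claim 2:* Let $q$ be a positive integer. Suppose that $\deg Q_{k+1}=\deg Q_k$, that $\alpha_0,\dots,\alpha_{k-1}\in\frac1q\mathbb Z$, and that $\alpha_k\notin\frac1q\mathbb Z$. Then $j_{k,i}(0)=0$.

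By Claim 1, $Q_k=H(\cdot-\zeta_k)$ with $H$ homogeneous of degree $\mu_k$. All finite $\nu_{k,m}$ lie in $\frac1q\mathbb Z$, so two consecutive values of $m$ cannot both attain $\nu_k$. Thus the part of $Q_k$ of degree $\mu_k-1$ vanishes. This part is $-\langle\nabla H,\zeta_k\rangle$. Therefore $Q_k$ is invariant under translations along $\zeta_k$, and (5) yields

$$Q_k\big(p,\ j_{k,i}(p+s(1-\alpha_k)u_k)-su_{k,i}\big)=0\qquad(p\in X,\ s\in\mathbb R).$$

For a dense set of $p$, the polynomial $Q_k(p,\cdot)$ has finitely many roots. For such $p$ the second argument, being continuous in $s$, is constant. By continuity, it is constant in $s$ for every $p$. Take $p=0$, compare $s=0$ with $s=1$, and use (4). Claim 2 follows.

By Claim 1, there is $k_0$ such that, for each of the $d$ coordinates, $\deg Q_k$ is constant for $k\ge k_0$. Let $q$ be a common denominator of $\alpha_0,\dots,\alpha_{k_0}$. An infinite strictly decreasing sequence in $]0,1]$ must leave $\frac1q\mathbb Z$. At the first index $k$ where it does, Claim 2 gives $j_k(0)=0$, a contradiction. □

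Fix such a $c$ and drop it from the notation $M_t^c$, $R^c$. By Facts 1.2, the limit $j(p):=\lim_{t\to\infty}R(t,p)$ exists for every $p$, and $j$ is semialgebraic and firmly nonexpansive. By equicontinuity, the convergence is uniform on bounded sets.

DEFINITION 2.2. The *derived operator* $M'$ is the semialgebraic maximal monotone operator with resolvent $j$.

Facts 1.3(i) show that

$$(y,\eta)\in M'\iff\text{there are }(y_t,\eta_t)\in M_t\text{ with }(y_t,\eta_t)\to(y,\eta)\text{ as }t\to\infty.\tag{6}$$

LEMMA 2.3. *There are $\varepsilon\in\,]0,1]$ and $C>0$ such that, for all large $t$ and all $\|p\|\le t^\varepsilon$, we have $\|R(t,p)-j(p)\|\le t^{-\varepsilon}$, and the total variation of $R(\cdot,p)$ on $[t,\infty[$ is at most $Ct^{-\varepsilon}$.*

*Proof.* The function

$$t\mapsto\sup\{r\in\,]0,t]:\ \|R(t,p)-j(p)\|\le1/r\text{ whenever }\|p\|\le r\}$$

is semialgebraic and tends to infinity. So it eventually exceeds some $t^\varepsilon$, which gives the first assertion. Consequently, on $[t,\infty[$, each coordinate of $R(\cdot,p)$ stays in an interval of length $2t^{-\varepsilon}$. It is continuous, and by Facts 1.2(iv) it has a uniformly bounded number of monotone pieces. □

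The next lemma is the reason why the drift has finite depth. Since $M$ does not depend on time, shifting time produces a symmetry of $M'$. We say that an operator is *invariant along* $(u,u')\in X\times X$ if its graph is unchanged by adding real multiples of $(u,u')$.

LEMMA 2.4.

(i) *If $c\ne0$ has leading term $t^\alpha u$, then $M'$ is invariant along $(u,(1-\alpha)u)$.*

(ii) *If $c=0$, then $M$ has a zero and all trajectories of $M'$ are constant.*

(iii) *If $M$ is invariant along $(u,\lambda u)$ with $\lambda>0$, then $M'$ is invariant along $(0,u)$.*

(iv) *If $M$ is angle bounded, then so are all $M_t$ and $M'$, with the same constant.*

*Proof.* Let $(y,\eta)\in M'$ and choose $(y_t,\eta_t)$ as in (6). For any two large times $t$ and $r$, the definition of $M_t$ gives

$$\Big(y_r+c(r)-c(t),\ \frac tr\eta_r-t\big(Dc(r)-Dc(t)\big)\Big)\in M_t.\tag{7}$$

(i): Fix $s\in\mathbb R$ and take $r=t+st^{1-\alpha}/\alpha$, so that $r/t\to1$. We have

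$$c'(t)=t^{\alpha-1}(\alpha u+o(1)),\qquad(Dc)'(t)=t^{\alpha-2}(\alpha(\alpha-1)u+o(1)).$$

Hence the point (7) tends to $(y+su,\ \eta+s(1-\alpha)u)$. Now apply (6).

(ii): Here $(J(t,0),-J(t,0)/t)\in M$ tends to $(j(0),0)$, so $M$ has a zero. Taking $r=t/s$ in (7) gives $(y,s\eta)\in M'$ for all $s>0$. Thus $(y,0)\in M'$, and Facts 1.3(ii) apply.

(iii): The point $(y_t+su/(\lambda t),\ \eta_t+su)$ lies in $M_t$ and tends to $(y,\eta+su)$.

(iv): Inequality (2) is preserved by translations, by positive scaling of the second component, and by limits. □

## 3. Logarithmic Time and Approximate Fejér Monotonicity

We treat trajectories and iterations together.

*Continuous case.* Here $M$ is semialgebraic and maximal monotone, $x$ is a trajectory of $M$, $\theta=0$ and $\kappa:=1$. With $c$ as in Section 2, put

$$w(t):=x(t)-c(t),\qquad\omega(t):=-tw'(t),\qquad z(\tau):=w(e^\tau).$$

*Discrete case.* Here $T=\kappa\,\mathrm{Id}+(1-\kappa)S$ is semialgebraic, with $S$ nonexpansive and $0\le\kappa<1$. The value $\kappa=0$ covers all nonexpansive maps. Let $M:=\mathrm{Id}-T$, $\theta=\frac12$ and $x_n:=T^nx_0$. Put

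$$w(n):=x_n-c(n),\qquad\omega(n):=n(x_n-x_{n+1}+Dc(n)),\qquad z(\tau):=w(\lceil e^\tau\rceil).$$

We have $(w(t),\omega(t))\in M_t$ for almost every large $t$ in the first case, and for every positive integer $t$ in the second.

Part (ii) of the next lemma is an approximate Fejér inequality. It is tested against the graph of $M'$, because $M'$ may have no zeros.

LEMMA 3.1. *In both cases the following hold.*

(i) $\|z(\tau)\|=O(\tau)$.

(ii) *Let $\tau$ be sufficiently large, $\Lambda:=(\tau+1)^5$ and $\delta:=e^{-\varepsilon\tau/2}$. If $(y,\eta)\in M'$, $\|y\|,\|\eta\|\le\Lambda$ and $\tau\le\sigma\le\sigma'\le\tau+1$, then*

$$\tfrac12\|z(\sigma')-y\|^2-\tfrac12\|z(\sigma)-y\|^2+\int_\sigma^{\sigma'}\langle\eta,z(r)-y\rangle\,dr\le\delta.\tag{8}$$

(iii) *If $\kappa>0$, then there is a sequence of times $t\to\infty$ (integers in the discrete case) along which $(w(t),\omega(t))\in M_t$ and*

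$$\langle\omega(t)+R(t,0),\,w(t)-R(t,0)\rangle=O(\log^2t).$$

*Proof.* For $p\in X$, put $y_t:=R(t,p)$, $\eta_t:=p-y_t$ and

$$\Delta(t):=\langle\omega(t)-\eta_t,\,w(t)-y_t\rangle\ge0.$$

The curve $t\mapsto y_t$ is locally absolutely continuous by Facts 1.2(iv). In the continuous case, almost everywhere,

$$\frac d{dt}\tfrac12\|w-y_t\|^2=-\frac{\Delta(t)}t-\Big\langle\frac{\eta_t}t+\frac{dy_t}{dt},\ w-y_t\Big\rangle.\tag{9}$$

In the discrete case, nonexpansivity of $S$ gives

$$\|Tx-T\bar x\|^2\le\|x-\bar x\|^2-2\kappa\langle Mx-M\bar x,x-\bar x\rangle.$$

Apply this to $x=x_n$ and $\bar x=y_n+c(n)$, for which $M\bar x=\eta_n/n-Dc(n)$. By (3),

$$\Big\|w(n+1)-y_n+\frac{\eta_n}n+O(n^{-2})\Big\|^2\le\|w(n)-y_n\|^2-\frac{2\kappa\Delta(n)}n,\tag{10}$$

where the term $O(n^{-2})$ does not depend on $p$.

(i): Take $p=0$. Then $\eta_t$ is bounded and $y_t$ has finite variation near infinity. So (9) or (10) gives $\|w(t)-y_t\|=O(\log t)$.

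(ii): Take $p=y+\eta$, so that $j(p)=y$. Lemma 2.3 applies, since $2\Lambda\le e^{\varepsilon\tau}$ for large $\tau$. On the time interval in question, $w$, $y_t$ and $\eta_t$ are $O(\Lambda)$. The differences $y_t-y$ and $\eta_t-\eta$, and the variation of $y_t$, are $O(e^{-\varepsilon\tau})$.

In the continuous case, integrate (9) from $e^\sigma$ to $e^{\sigma'}$ and replace $(y_t,\eta_t)$ by $(y,\eta)$. This gives

$$\text{left side of (8)}+\kappa\int_{e^\sigma}^{e^{\sigma'}}\Delta(t)\,\frac{dt}t\le O(\Lambda^2e^{-\varepsilon\tau}).\tag{11}$$

In the discrete case, expand (10) to obtain

$$\begin{aligned}&\tfrac12\|w(n+1)-y_{n+1}\|^2-\tfrac12\|w(n)-y_n\|^2+\tfrac1n\langle\eta_n,w(n+1)-y_n\rangle+\tfrac\kappa n\Delta(n)\\&\qquad\le O\big(\Lambda(\|y_{n+1}-y_n\|+n^{-2})\big).\end{aligned}$$

Sum over $\lceil e^\sigma\rceil\le n<\lceil e^{\sigma'}\rceil$ and make the same replacement. We have $z=w(n+1)$ on $]\log n,\log(n+1)]$, an interval of length $1/n+O(n^{-2})$. So the resulting sum of inner products differs from the integral in (8) by $O(\Lambda^2e^{-\tau})$. Hence (11) holds with $\sum\Delta(n)/n$ in place of the integral of $\Delta$.

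The implied constants do not depend on $y,\eta,\sigma,\sigma',\tau$. Since $\Delta\ge0$, (ii) follows.

(iii): Use (11) with $p=0$, $\sigma=\tau$ and $\sigma'=\tau+1$. By (i), the left side of (8) is $O(\tau^2)$. The total weight $\int dt/t$, or $\sum1/n$, tends to 1. Hence $\Delta(t)=O(\tau^2)$ at some admissible time in this range. □

We now compare $z$ with the trajectories of $M'$. The proof doubles the time variable, as in Bénilan's uniqueness theorem for integral solutions [5].

LEMMA 3.2. *There is a function $\beta(\tau_0)$, tending to $0$ as $\tau_0\to\infty$, with the following property. If $\tau_0$ is large and $Y$ is a trajectory of $M'$ on $[\tau_0,\infty[$ with $\|Y(\sigma)\|,\|Y'(\sigma)\|\le\sigma^5$ almost everywhere, then*

$$\sup_{\sigma\ge\tau_0}\|z(\sigma)-Y(\sigma)\|^2\le\|z(\tau_0)-Y(\tau_0)\|^2+\beta(\tau_0).$$

*Proof.* We work in an interval $[\tau,\tau+1]$ with $\tau\ge\tau_0$, and with $\Lambda$, $\delta$ as in Lemma 3.1. Put $h:=\sqrt\delta$ and

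$$\psi(\sigma,\rho):=\tfrac12\|z(\sigma)-Y(\rho)\|^2.$$

Then $|\partial_\rho\psi|\le2\Lambda^2$. For almost every $\rho$, inequality (8) with $(y,\eta)=(Y(\rho),-Y'(\rho))$ reads

$$\psi(\sigma',\rho)-\psi(\sigma,\rho)+\int_\sigma^{\sigma'}\partial_\rho\psi(r,\rho)\,dr\le\delta.\tag{12}$$

In particular,

$$\psi(\sigma',\rho')\le\psi(\sigma,\rho)+4\Lambda^2h+\delta\qquad\text{if }0\le\sigma'-\sigma\le h,\ |\rho'-\rho|\le h.\tag{13}$$

For $\tau\le s\le\tau+1-h$, let $\Psi(s)$ be the mean of $\psi$ over $[s,s+h]^2$. This function is Lipschitz. By (12), almost everywhere,

$$h^2\Psi'(s)=\int_s^{s+h}\Big(\psi(s+h,\rho)-\psi(s,\rho)+\int_s^{s+h}\partial_\rho\psi(r,\rho)\,dr\Big)d\rho\le h\delta.$$

Now use (13) to bound $\Psi(\tau)$ in terms of $\psi(\tau,\tau)$, and $\psi(s,s)$ in terms of $\Psi(s-h)$. For $\tau+h\le s\le\tau+1$ we get

$$\psi(s,s)\le\psi(\tau,\tau)+8\Lambda^2h+2\delta+\delta/h.$$

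For $\tau\le s\le\tau+h$, the same bound follows directly from (13). The error is $O(\tau^{10}e^{-\varepsilon\tau/4})$. Summing over $\tau=\tau_0,\tau_0+1,\dots$ completes the proof. □

THEOREM 3.3. *Let $\Phi_1$ be a drift.*

(i) *If $Y-\Phi_1$ is bounded at infinity for every trajectory $Y$ of $M'$, then so is $z-\Phi_1$.*

(ii) *Suppose that $M$ is angle bounded and $\kappa>0$. If $Y-\Phi_1$ converges for every trajectory $Y$ of $M'$, then so does $z-\Phi_1$.*

*Proof.* (i): A fixed trajectory is Lipschitz, so it satisfies the hypothesis of Lemma 3.2 for large $\tau_0$.

(ii): We must find trajectories of $M'$ that start close to $z$ with moderate speed. Let $t$ run through the sequence of Lemma 3.1(iii), and write $\tau:=\log t$ and $w:=w(t)=z(\tau)$. Choose $(y,\eta)\in M'$ with

$$y+\tau^{-4}\eta=w.$$

For a fixed $(\bar y,\bar\eta)\in M'$, nonexpansivity of the resolvent gives $\|y-\bar y\|\le\|w-\bar y-\tau^{-4}\bar\eta\|$. Thus $y=O(\tau)$ and $\eta=O(\tau^5)$. By Lemma 2.3, there is $(y_t,\eta_t)\in M_t$ within $O(t^{-\varepsilon})$ of $(y,\eta)$.

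Apply (2) to the points $(R(t,0),-R(t,0))$, $(y_t,\eta_t)$ and $(w,\omega(t))$ of $M_t$:

$$\langle\eta_t+R(t,0),\,w-y_t\rangle\le O(\tau^2).$$

The left side equals $\tau^{-4}\|\eta\|^2+O(\tau)$. Hence

$$\|\eta\|=O(\tau^3),\qquad\|z(\tau)-y\|=O(1/\tau).$$

Let $Y_\tau$ be the trajectory of $M'$ that starts from $y$ at time $\tau$. By Facts 1.3(ii), it satisfies the hypothesis of Lemma 3.2 for large $\tau$. Therefore $\sup_{\sigma\ge\tau}\|z(\sigma)-Y_\tau(\sigma)\|\to0$ along our sequence. Since each $Y_\tau-\Phi_1$ converges, $z-\Phi_1$ satisfies the Cauchy criterion at infinity. □

## 4. Renormalized Convergence

THEOREM 4.1. *Let $M$ be a semialgebraic maximal monotone operator on $X$. There is a drift $\Phi$ of depth at most $2d$ such that $x(t)-\Phi(t)$ is bounded as $t\to\infty$ for every trajectory $x$ of $M$. If $M$ is angle bounded, then $x(t)-\Phi(t)$ converges.*

THEOREM 4.2. *Let $T:X\to X$ be semialgebraic and nonexpansive. There is a unique drift $\Phi$ such that $T^nx-\Phi(n)$ is bounded for every $x\in X$, and its depth is at most $2d$. If $T$ is averaged and $\mathrm{Id}-T$ is angle bounded, then $T^nx-\Phi(n)$ converges for every $x$.*

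*Proof of both theorems.* Call a semialgebraic maximal monotone operator *$K$-good* if the conclusion of Theorem 4.1 holds for it with a drift of depth at most $K$. Theorem 3.3 and Lemma 2.4(iv) give:

$(*)$ If $M'$ is $K$-good with drift $\Phi_1$, then $M$ is $(K+1)$-good with drift $c(t)+\Phi_1(\log t)$. In the discrete case, the conclusions of Theorem 4.2 hold for the drift $c(t)+\Phi_1(\log t)$, with $K+1$ in place of $2d$.

We use induction on $d$, the case $d=0$ being trivial. Let $u$ be a unit vector and $N$ a semialgebraic maximal monotone operator on $X$.

*Claim 1:* If $N$ is invariant along $(0,u)$ or along $(u,0)$, then $N$ is $(2d-2)$-good.

Let $P$ be the projection onto $u^\perp$ and put $N^\perp:=\{(Py,P\eta):(y,\eta)\in N\}$. Monotonicity forces $\langle y,u\rangle$ in the first case, and $\langle\eta,u\rangle$ in the second, to have a constant value $b$ on $N$. So $N$ is the product of $N^\perp$ with a vertical or a horizontal line. It follows that $N^\perp$ is semialgebraic and maximal monotone on $u^\perp$, and angle bounded if $N$ is.

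If $x$ is a trajectory of $N$, then $Px$ is a trajectory of $N^\perp$. Moreover, $\langle x(t),u\rangle$ equals $b$ in the first case and $\text{const}-bt$ in the second. The induction hypothesis gives Claim 1.

*Claim 2:* If $N$ is invariant along $(u,\lambda u)$ with $\lambda\ge0$, then $N$ is $(2d-1)$-good.

For $\lambda=0$, use Claim 1. For $\lambda>0$, the derived operator $N'$, formed with $\theta=0$, is invariant along $(0,u)$ by Lemma 2.4(iii). Apply Claim 1 and $(*)$.

Now consider $M$, or $M=\mathrm{Id}-T$ in the discrete case. If $c=0$, then $M'$ is $0$-good by Lemma 2.4(ii). If $c\neq0$, then $M'$ is $(2d-1)$-good by Lemma 2.4(i) and Claim 2. One more application of $(*)$ completes the induction. Uniqueness holds because a bounded drift is zero. □

Thus the conjecture of [4], although false in general, holds for semialgebraic maps in a stronger form.

COROLLARY 4.3. *If $T:X\to X$ is semialgebraic, nonexpansive and without fixed points, then there are a rational $\alpha\in\,]0,1]$ and a vector $u\neq0$ such that $T^nx/n^\alpha\to u$ for every $x$.*

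*Proof.* By Lemma 2.4(ii), $c\ne0$. By the preceding proof, $T^nx=c(n)+O(\log n)$. □

It remains to verify angle boundedness for products of projections. A *proximal map* is the resolvent of the subdifferential of a proper lower semicontinuous convex function. Projections onto closed convex sets are proximal maps.

LEMMA 4.4. *If $T=P_N\cdots P_1$ is a composition of proximal maps, then $T$ is averaged and $\mathrm{Id}-T$ is angle bounded with constant $N^2$.*

*Proof.* The first assertion is Facts 1.3(iv). Given three points $x_0^l$, $l=0,1,2$, put $x_i^l:=P_ix^l_{i-1}$ and

$$U_i:=x_i^1-x_i^0,\quad V_i:=x_i^2-x_i^0,\quad p_i:=U_{i-1}-U_i,\quad q_i:=V_{i-1}-V_i.$$

The vector $x^l_{i-1}-x^l_i$ is a subgradient of the $i$th function at $x_i^l$. Adding two, respectively three, subgradient inequalities gives

$$\langle q_i,V_i\rangle\ge0,\qquad\langle p_i,V_i-U_i\rangle\le\langle q_i,V_i\rangle.$$

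Write $|p|^2:=\sum_i\|p_i\|^2$ and note that

$$\sum_{k\le i}\langle p_i,p_k\rangle=\tfrac12|p|^2+\tfrac12\Big\|\sum_ip_i\Big\|^2\ge\tfrac12|p|^2,$$

where the first sum runs over both indices. The same holds for $q$. Since $V_0-U_0=V_i-U_i+\sum_{k=1}^i(q_k-p_k)$, we obtain

$$\Big\langle\sum_ip_i,V_0-U_0\Big\rangle\le\sum_i\langle q_i,V_i\rangle+N|p||q|-\tfrac12|p|^2\le\sum_i\langle q_i,V_i\rangle+\tfrac{N^2}2|q|^2.$$

On the other hand,

$$\Big\langle\sum_iq_i,V_0\Big\rangle\ge\sum_i\langle q_i,V_i\rangle+\tfrac12|q|^2.$$

Together these give (2) for $\mathrm{Id}-T$ with $\gamma=N^2$. □

THEOREM 4.5. *Let $A$, $B$ be nonempty closed convex semialgebraic subsets of the $d$-dimensional Euclidean space $X$. There is a unique drift $\Phi$ such that, for every starting point, there is $e\in X$ with*

$$a_n-\Phi(n)\to e,\qquad b_n-\Phi(n)\to e+v.$$

*The depth of $\Phi$ is at most $2d$. Moreover:*

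(i) *The difference $a_n-a_n'$ of any two von Neumann sequences converges.*

(ii) *The limit $e$ is a nonexpansive function of the starting point, and the closure $E_\infty$ of the set of all such limits is convex.*

(iii) *If $E\ne\emptyset$, then $\Phi=0$ and $E_\infty=E$.*

(iv) *If $E=\emptyset$, then $a_n/n^\alpha\to u$ for some rational $\alpha\in\,]0,\frac12[$ and some $u\neq0$, both independent of the starting point.*

*Proof.* Put $T:=P_AP_B$. By Theorem 4.2 and Lemma 4.4, the limit

$$L(x):=\lim_{n\to\infty}(T^nx-\Phi(n))$$

exists for every $x$. Clearly $L$ is nonexpansive.

Since $a_{n+1}=P_Ab_n$ and $a_n\in A$,

$$\|a_{n+1}-a_n\|^2\le\|a_n-b_n\|^2-\|a_{n+1}-b_n\|^2\le\|a_n-b_n\|^2-\|a_{n+1}-b_{n+1}\|^2.$$

So the steps are square summable, and $\|a_n\|=o(\sqrt n)$. With Corollary 4.3, this gives (iv). It also shows that $\Phi$ has no linear term, so $\Phi(n+1)-\Phi(n)\to0$. Hence $L\circ T=L$ and $a_n-\Phi(n)\to e:=L(P_Ab_0)$. The assertion about $(b_n)$, as well as (i) and (iii), now follows from Facts 1.1.

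For (ii), note that $L(X)=L(A)$, so $E_\infty=\overline{L(X)}$. Given $x,y\in X$, let $m_n$ be the midpoint of $T^nx$ and $T^ny$. Since $L\circ T=L$, both $\|L(m_n)-L(x)\|$ and $\|L(m_n)-L(y)\|$ are at most

$$\tfrac12\|T^nx-T^ny\|\to\tfrac12\|L(x)-L(y)\|.$$

By the parallelogram law, $L(m_n)\to\frac12(L(x)+L(y))$. Thus $E_\infty$ is convex. □

REMARKS 4.6.

- Theorem 4.5 applies to the positive semidefinite cone, or any product of second-order cones, paired with an arbitrary affine subspace.
- Every $e\in E_\infty$ satisfies $\operatorname{dist}(\Phi(n)+e,A)\to0$ and $\operatorname{dist}(\Phi(n)+e+v,B)\to0$. In this sense, $E_\infty$ describes nearest pairs at infinity.
- We do not know whether Theorem 4.5(i) holds for convex sets definable in an arbitrary o-minimal structure. The proof of Theorem 2.1 uses polynomial equations.

## 5. Three Limiting Examples

For the first two examples we compare the algorithm with a flow. The argument follows the error estimates of Nochetto, Savaré and Verdi [15] and does not require semialgebraic sets.

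LEMMA 5.1. *Let $G:=\frac12\operatorname{dist}^2(\cdot,B)$ on $A$ and $G:=+\infty$ elsewhere. If $x$ is a trajectory of $\partial G$ with $x(1)=a_1$, then $\|a_n-x(n)\|^2\le G(a_1)$ for all $n$.*

*Proof.* For $y\in A$, the projection inequality and the convexity of $\frac12\operatorname{dist}^2(\cdot,B)$ give

$$G(a_{n+1})\le\tfrac12\|y-b_n\|^2-\tfrac12\|y-a_{n+1}\|^2\le G(y)+\tfrac12\|y-a_n\|^2-\tfrac12\|y-a_{n+1}\|^2.$$

Let $a(t)$ interpolate $(a_n)$ linearly. Take $t=n+s$ with $0<s<1$, and $y=x(t)$. By convexity of $G$,

$$\langle a',a-x\rangle\le G(x)-G(a)+(1-s)\big(G(a_n)-G(a_{n+1})\big)+(s-\tfrac12)\|a'\|^2.$$

Add $\langle x',x-a\rangle\le G(a)-G(x)$ and integrate. Over $[n,n+1]$, the quantity $\|a-x\|^2$ increases by at most $G(a_n)-G(a_{n+1})$. Now sum over $n$. □

We apply the lemma with $A=\operatorname{epi}g$ and $B=\mathbb R^m\times\{0\}$, where $g$ is positive, convex and lower semicontinuous. Suppose that a gradient curve $\Gamma'=-\nabla g(\Gamma)$ exists for all positive times and stays in an open set where $g$ is smooth. Reparametrize it so that

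$$\frac{d\Gamma}{dt}=-\chi\,\nabla g(\Gamma),\qquad\chi:=\frac{g(\Gamma)}{1+\|\nabla g(\Gamma)\|^2}.\tag{14}$$

As $\chi$ is positive, continuous and bounded, the whole curve is traversed for $1\le t<\infty$. The curve $x:=(\Gamma,g(\Gamma))$ satisfies

$$-x'=(0,g(\Gamma))+\chi\,(\nabla g(\Gamma),-1)\in\partial G(x).$$

It is therefore a trajectory of $\partial G$.

EXAMPLE 5.2 (logarithms of every depth). *For each $k\ge1$, there are a closed convex semialgebraic set $A$ and a hyperplane $B$ in $\mathbb R^{k+2}$ such that, for every starting point, the first $k+1$ coordinates of $a_n$ are asymptotic to*

$$(4n)^{1/4},\qquad(3\log n)^{1/3},\qquad(4\log_in)^{1/3}\quad(2\le i\le k).$$

*In particular, depth at least $d-2$ is needed in Theorem 4.5.*

*Proof.* On the open positive orthants, define

$$g_0(s):=\frac1s,\qquad g_k(s,y):=\frac1s+\frac{(1+g_{k-1}(y))^4}{s^3},$$

and put $g_k:=+\infty$ elsewhere. These functions are semialgebraic and lower semicontinuous. They are convex because $(s,h)\mapsto h^4/s^3$ is convex and increasing in $h\ge0$. All partial derivatives are negative, and they are bounded where all coordinates are at least 1. So the gradient curve $(s_0,\dots,s_k)(r)$ from $(1,\dots,1)$ exists for all $r\ge0$.

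We claim that all its coordinates tend to infinity, with

$$s_0^3\sim3r,\qquad s_{i+1}^3\sim12\log s_i.\tag{15}$$

For $k=0$ we have $s'=s^{-2}$, and the claim is clear. For $k\ge1$, write $s=s_0$ and $h=1+g_{k-1}(y)$. Then

$$s'=s^{-2}+3h^4s^{-4},\qquad y'=-4h^3s^{-3}\,\nabla g_{k-1}(y).$$

Thus $y$ follows the gradient curve of $g_{k-1}$ in a time $\rho$ with $\rho'=4h^3s^{-3}$, and $h\ge1$ is nonincreasing. It follows that $s^3\sim3r$ and

$$\frac{d\rho}{d\log s}=\frac{4h^3}{1+3h^4s^{-2}}.$$

Hence $\rho\to\infty$. By induction, $h\to1$. So $\rho\sim4\log s$ and $s_1^3\sim3\rho\sim12\log s$, which proves (15).

Along the curve, $g_k\sim1/s_0$ and $\nabla g_k\to0$. In the time of (14), therefore, $ds_0/dt\sim s_0^{-3}$ and $s_0\sim(4t)^{1/4}$. Now (15) and Lemma 5.1 give the assertion for one starting point. Any other von Neumann sequence stays at a bounded distance from this one. □

EXAMPLE 5.3 (convexity alone is not enough). *There are a closed convex set and a hyperplane in $\mathbb R^4$ with two von Neumann sequences whose difference does not converge. So no function of $n$ can renormalize both.*

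*Proof.* Let $\mathbf n(s):=(\cos\log s,\sin\log s)$ and $\mathbf m(s):=s\,\mathbf n'(s)$. For $s\ge1$ and $y\in\mathbb R^2$ with $\|y\|\le1$, put

$$q:=\langle y,\mathbf n(s)\rangle,\qquad H:=q^2+\|y\|^2/s^2,\qquad g(s,y):=e^{-s}(50+H),$$

and let $g:=+\infty$ elsewhere.

We first check convexity. Denote differentiation in a direction $(\sigma,\eta)$ by a dot, and write $b:=\|\eta\|/s$. Since $|\ddot q|\le2|\sigma|b+2\sigma^2$, we find

$$|\dot H|\le2|\dot q|+2b+2|\sigma|,\qquad\ddot H\ge2\dot q^2+2b^2-12|\sigma|b-4\sigma^2.$$

Therefore

$$e^s\ddot g=\sigma^2(50+H)-2\sigma\dot H+\ddot H\ge42\sigma^2+(2\dot q^2-4|\sigma\dot q|)+(2b^2-16|\sigma|b)\ge8\sigma^2,$$

and $g$ is convex.

Start a gradient curve at $(s_0,\frac12\mathbf m(s_0))$ with $s_0$ large. We have $46\le50+H-\partial_sH\le56$. So $s$ increases to infinity, and

$$\frac{dy}{ds}=-\lambda(s)\,(q\,\mathbf n+y/s^2),\qquad\tfrac1{28}\le\lambda(s)\le\tfrac1{23}.$$

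In particular, $\|y\|\le\frac12$ throughout. Writing $y=q\,\mathbf n+r\,\mathbf m$, we get

$$\frac{dq}{ds}=-\lambda(1+s^{-2})q+\frac rs,\qquad\frac{dr}{ds}=-\frac{\lambda r}{s^2}-\frac qs.$$

Hence $|q(s)|\le\int_{s_0}^se^{-(s-\rho)/28}\rho^{-1}d\rho\le C/s$ with an absolute constant $C$, and then $|r-\frac12|\le(C+1)/s_0$.

Choose $s_0$ so large that $\|y-\frac12\mathbf m(s)\|\le\frac1{20}$ along the curve and $G(a_1)\le\frac1{400}$, where $a_1:=x(1)$. By Lemma 5.1, the $y$-component of $a_n$ stays within $\frac1{10}$ of $\frac12\mathbf m(s(n))$. The angles $\log s(n)$ tend to infinity with increments tending to zero, so this component does not converge.

On the other hand, both sets are symmetric under $y\mapsto-y$. So a von Neumann sequence started with $y=0$ keeps $y=0$. □

EXAMPLE 5.4 (firm nonexpansivity is not enough). *There is a semialgebraic firmly nonexpansive map on $\mathbb R^3$ with two orbits whose difference does not converge.*

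*Proof.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. On $C:=\{(s,y):s\ge4,\ |y|\le1\}$, let

$$W(s,y):=\big(-s^{-2},\ (2s^{-5}+\mathrm is^{-3})\,y\big).$$

The quadratic form of its Jacobian in the direction $(\sigma,\eta)$ is at least

$$2s^{-3}\sigma^2-4s^{-4}|\sigma||\eta|+2s^{-5}|\eta|^2\ge0.$$

Hence $W$ is continuous and monotone on $C$, and its sum with the normal cone operator of $C$ is maximal monotone. Let $T$ be the resolvent of this sum. Orbits that start in $C$ satisfy

$$s_{n+1}=s_n+s_{n+1}^{-2},\qquad y_{n+1}=\frac{y_n}{1+2s_{n+1}^{-5}+\mathrm is_{n+1}^{-3}}.$$

Thus $s_n^3\sim3n$. If $y_0\ne0$, then $|y_n|$ has a positive limit, while the increments of $\arg y_n$ are asymptotic to $-1/(3n)$. So $(y_n)$ does not converge. If $y_0=0$, then $y_n\equiv0$. □

## 6. Finitely Many Sets

Lemma 4.4 allows any number of factors. We can therefore treat the cyclic method directly, together with the averaged method of [1, Section 6].

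THEOREM 6.1. *Let $C_1,\dots,C_N$ be nonempty closed convex semialgebraic subsets of $X$, not necessarily intersecting. Let $T$ be one of the following maps:*

(i) $P_{C_N}\cdots P_{C_1}$;

(ii) $\frac1N(P_{C_1}+\dots+P_{C_N})$;

(iii) *$(\mathrm{Id}+h\,\partial g)^{-1}(\mathrm{Id}-h\nabla f)$, where $f$ and $g$ are convex and semialgebraic, $g$ is proper and lower semicontinuous, $f$ has an $\ell$-Lipschitz gradient on $X$, and $0<h\le1/\ell$.*

*Then there is a unique drift $\Phi$, of depth at most $2d$, such that $T^nx-\Phi(n)$ converges for every $x\in X$. The drift is zero if and only if $T$ has a fixed point.*

*Proof.* In (iii), the map $\mathrm{Id}-h\nabla f$ is nonexpansive and is the gradient of the convex function $\frac12\|\cdot\|^2-hf$. By Moreau's theorem [14], every such map is proximal. Case (ii) is case (iii) with $g=0$, $h=1$ and $f=\frac1{2N}\sum_i\operatorname{dist}^2(\cdot,C_i)$. So in each case $T$ is a semialgebraic composition of proximal maps, and Lemma 4.4 and Theorem 4.2 apply.

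If $T$ has a fixed point, then the orbits are bounded and $\Phi=0$. Otherwise $\Phi\ne0$ by Corollary 4.3. □

REMARKS 6.2.

- In (iii), the function $f+g$ need not attain its infimum or even be bounded below.
- The Douglas–Rachford operator $\frac12\big(\mathrm{Id}+(2P_B-\mathrm{Id})(2P_A-\mathrm{Id})\big)$ of two closed convex semialgebraic sets is semialgebraic and nonexpansive. Its orbits therefore equal a drift up to a bounded remainder, and Corollary 4.3 applies when it has no fixed point. We do not claim that this remainder converges.
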